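# Multi-path Utility Maximization and Monotone Problems without a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shroff gave a synchronous price-based algorithm for multi-path utility maximization and left the asynchronous case open. We give a constant-stepsize algorithm for this problem, and for every solvable convex–concave problem with Lipschitz coupling, in the partially asynchronous model. Update times and delays are arbitrary, subject to a known bound $B$. No common clock, time stamps, randomization or strict concavity is needed. Each agent keeps an infinite hierarchy of proximal anchors, which can be truncated at a cost in accuracy.

When the solution set is bounded, the iterates approach it, and the root-mean-square residual can be made $O(t^{-1/2+\varepsilon})$ for any $B$ and $\varepsilon>0$. As $B$ grows, the exponent $1/2$ is optimal among time-invariant linear rules with nonnegative, nonincreasing weights. For general monotone problems we obtain an exponent of order $1/\log^2 B$, and we show that with many agents such rules cannot exceed order $1/\log B$.

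## 1 Introduction

This paper deals with problems of the following kind. Each of finitely many agents $a$ controls a block $z_a$ of a vector $z\in\mathbb R^d$. Together they must solve

$$0\in F(z):=A(z)+G(z). \tag{1}$$

Here $A$ is a product of maximal monotone operators $A_a$, one for each agent, and $G:\mathbb R^d\to\mathbb R^d$ is monotone. Throughout, we assume that (1) has a solution $z^*$ and that, for a nonnegative matrix $\Gamma$,

$$\|G_a(u)-G_a(v)\|\le\sum_b\Gamma_{ab}\|u_b-v_b\|,\qquad \|\Gamma\|_2\le 1/\sqrt2. \tag{2}$$

Condition (2) is a choice of stepsize: any Lipschitz $G$ satisfies it once $F$ is multiplied by a small constant. We measure accuracy by the residual $\operatorname{res}(z)=\operatorname{dist}(0,F(z))$.

**Example 1:** In a *saddle-point problem*, primal agents control blocks $x_i$, dual agents control blocks $q^l$, and they seek a saddle point of

$$\mathcal L(x,q)=\sum_i\varphi_i(x_i)+\Psi(x,q)-\sum_l\psi_l(q^l).$$

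The functions $\varphi_i,\psi_l$ are closed, proper and convex, and $\Psi$ is smooth, convex in $x$ and concave in $q$. This is (1) with $A_i=\partial\varphi_i$, $A_l=\partial\psi_l$ and $G=(\nabla_x\Psi,-\nabla_q\Psi)$. Linear programs are a special case.

**Example 2:** The *multi-path utility maximization problem* of Lin and Shroff [15] is

$$\max_{x\ge0}\ \sum_i f_i\Big(\sum_j x_{ij}\Big)\quad\text{subject to}\quad \sum_{i,j}E^l_{ij}x_{ij}\le R^l\ \text{ for all }l. \tag{3}$$

User $i$ sends at rate $x_{ij}$ on its path $j$, link $l$ has capacity $R^l$, and $E^l_{ij}\ge0$. The utility $f_i$ is closed and concave, and equals $-\infty$ outside the allowed range of rates. This problem covers flow control and, in large networks, optimal routing and pricing [15].

Its Lagrangian fits Example 1, with users as primal agents and links as dual agents holding prices $q^l\ge0$. Choose $c_i,\alpha^l>0$ and use the variables $\sqrt{c_i}\,x_i$ and $q^l/\sqrt{\alpha^l}$. We may then take $\Gamma_{il}=\Gamma_{li}=\sqrt{\alpha^l/c_i}\sum_jE^l_{ij}$, and (2) holds if

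$$\max_l\alpha^l\le\frac{\min_i c_i}{2SL},\qquad S=\max_l\sum_{i,j}E^l_{ij},\quad L=\max_i\sum_{j,l}E^l_{ij}. \tag{4}$$

This has the form of the synchronous condition in [15], except that $L$ counts all the paths of a user. If every path uses a link and some rate vector of finite utility satisfies the capacity constraints strictly, the set of saddle points is nonempty and bounded.

**Example 3:** Equilibria of monotone games have the form (1). So do fixed points of a map $T$ that is nonexpansive in the Euclidean norm: take $A=0$ and let $G$ be a small multiple of $I-T$. These problems need not have a saddle function.

In a network, the agents update at different and changing speeds and act on old information. A link observes a load and a user observes path prices, and neither knows how many updates the others have made. Section 2 presents an algorithm for this setting, assuming a known bound on delays and on gaps between updates, and states the results. Sections 3–5 contain the proofs.

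## 2 The Distributed Algorithm

We use the partially asynchronous model of [5, Ch. 7]. At each step $t=0,1,\dots$ an arbitrary set of agents updates, and the others keep their states. Every agent updates at least once in any $B$ consecutive steps. The agents do not know $t$.

An updating agent receives feedback $g_a(t)$, an evaluation of $G_a$ on outdated values. We require only that, for every $\zeta\in\mathbb R^d$,

$$\|g_a(t)-G_a(\zeta)\|\le\sum_b\Gamma_{ab}\max_{t-B<s\le t}\|z_b(s)-\zeta_b\|. \tag{5}$$

This allows time-varying delays, reordered messages, and averages of recent measurements. In Example 2, each path and link may have its own delay in each direction.

The difficulty is already present without delays. Consider

$$\mathcal L(u,v)=\sigma uv,\qquad u,v\in[-1,1]. \tag{6}$$

This is (3) with one user and one link, utility $\sigma x$ on $[0,2]$, constraint $\sigma x\le\sigma$ and price capped at 2, written in the variables $u=x-1$ and $v=q-1$.

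Run Algorithm A of [15], with $K=1$, on (6). As $\sigma\to0$, its dynamics near the solution tend, after rescaling, to $\dot u=-\nu_1v$, $\dot v=\nu_2u$, where $\nu_1,\nu_2$ are the update frequencies. A quarter turn with $(\nu_1,\nu_2)=(1,\frac12)$ takes $(0,1)$ to $(-\sqrt2,0)$. A quarter turn with $(\frac12,1)$ takes that point to $(0,-2)$. The period map therefore has the eigenvalue $-2$. By continuity, for any fixed parameters and all small $\sigma$, a schedule with $B=2$ makes the solution unstable.

Changing speeds do no such harm when all the moving agents decrease the same function. We therefore repeat the proximal construction of [15] on infinitely many time scales, and give the scales to the two sides in turn.

Fix $\beta\in(0,1)$, weights $w_k>0$ and a depth $\Lambda\in\{1,2,\dots,\infty\}$. Agent $a$ is given a set $\mathcal K_a$ of levels with $\sum_{k\in\mathcal K_a}w_k=1$. It keeps an anchor $y_a^k$ for each $k\in\mathcal K_a$. Write $Y_a=\sum_{k\in\mathcal K_a}w_ky^k_a$.

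**Algorithm N:** If agent $a$ updates at step $t$, it does the following.

- **N1)** For each $k\in\mathcal K_a$ with $k\le\Lambda$, set
$$y^k_a(t+1)=y^k_a(t)+\beta^k\big(z_a(t)-y^k_a(t)\big).$$
Here $\beta^k$ is the $k$-th power of $\beta$. Anchors above level $\Lambda$ stay fixed.
- **N2)** Set $z_a(t+1)=(I+A_a)^{-1}\big(Y_a(t+1)-g_a(t)\big)$.

In the original units of Example 2, step N2 asks user $i$ to maximize

$$f_i\Big(\sum_jx_{ij}\Big)-\sum_jq_{ij}x_{ij}-\frac{c_i}2\|x_i-Y_i\|^2$$

over $x_i\ge0$, where $q_{ij}$ is the observed path price. Link $l$ sets $q^l=[Y_l+\alpha^l(\text{observed load}-R^l)]^+$. The local problems and the messages are thus those of [15].

The initial anchors may be any bounded family, and the values $z(s)$ for $-2B<s\le0$ are arbitrary. Define

$$M^2=\sum_a\sup_u\|u-z^*_a\|^2,$$

where $u$ ranges over the initial anchors of agent $a$ and all its values $z_a(s)$, $s>-2B$. Define $M_0$ in the same way using only the initial data. If the domain of $A$ is bounded and contains the initial data, then $M$ is at most its diameter.

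For saddle-point problems we use **alternating weights**. Primal agents hold the odd levels, dual agents hold the even levels, and

$$w_k=(1-\mu)\mu^{\lfloor(k-1)/2\rfloor}. \tag{7}$$

Below, $\kappa>0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $\kappa$.

**Proposition 1.** *Consider a saddle-point problem satisfying (2). Run Algorithm N with alternating weights, where $0<\mu\le1/16$ and $0<\beta\le\kappa\mu/B^2$.*

1. *If $\Lambda=\infty$, then $\operatorname{res}(z(t))\to0$. If, in addition, the set of saddle points is bounded, then $M<\infty$ and the distance from $z(t)$ to that set tends to zero.*
2. *Let $\lambda=\frac{\log\mu}{2\log\beta}$ and $\vartheta(t)=t^{-\lambda}+\mu^{\Lambda/2}$. For all $t\ge B$,*
$$\Big(\frac1t\sum_{s=t}^{2t-1}\operatorname{res}(z(s))^2\Big)^{1/2}\le KM\vartheta(t),\qquad \operatorname{res}(z(t))\le KM\vartheta(t)^{1/2}, \tag{8}$$
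*where $K$ depends only on $\mu$ and $\beta$.*

With $\beta=\kappa\mu/B^2$, the exponent $\lambda$ tends to $1/2$ as $\mu\to0$, for every $B$. The stepsize condition (4) does not involve $B$, and neither $\mu$ nor $\beta$ depends on the network.

The fixed anchors can be merged into one. On a bounded domain, accuracy $\varepsilon$ therefore requires $O(\log(1/\varepsilon))$ anchors per agent. Since the algorithm is time-invariant and the initial state is arbitrary, the bounds apply afresh after a change of utilities or capacities.

A general monotone problem has no two sides. Here we use **common weights**: every agent holds every level, and

$$w_k=\delta_kn_k,\qquad n_k=\prod_{1\le j<k}(1-\delta_j),\qquad \sum_k\delta_k=\infty. \tag{9}$$

**Proposition 2.** *Consider any solvable problem (1) satisfying (2). Run Algorithm N with common weights and $\Lambda=\infty$, where $1/\beta$ is an integer, $\beta\le\kappa/B^4$ and $0<\delta_k\le\kappa/\log(2B)$. Then $z(t)$ is bounded and its distance to the solution set tends to zero. Moreover:*

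1. *If $\delta_k=\delta$ for all $k$, then $\operatorname{res}(z(t))\le C\sqrt B\,M_0\,t^{-\lambda}$ for $t\ge B$, where $\lambda=\log(1-\delta)/\log\beta$.*
2. *If $\delta_k\to0$ and all anchors start at $z(0)$, then $z(t)$ converges to the solution nearest to $z(0)$.*

The largest admissible parameters give $\lambda$ of order $1/\log^2(2B)$. Part 2 applies to (3) as well. It selects a single optimal split of the traffic, whatever the schedule.

Finally, we ask whether these exponents can be improved. Say that an agent follows a **stationary rule** on problem (6) if there are fixed numbers $h_0\ge h_1\ge\dots\ge0$ such that its value after $m$ updates is

$$z^m=z^0-\sum_{j=1}^m h_{m-j}\,g^j, \tag{10}$$

for as long as this formula stays in $(-1,1)$. Here $g^j$ is the feedback at its $j$-th update. Gradient descent–ascent, its optimistic variant, and Algorithm A of [15] with $K=1$ have this form. So does Algorithm N with anchors started at $z(0)$, as we check in Section 5.

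**Proposition 3.** *Let $B\ge2$, and let $n\ge2$ agents follow stationary rules, possibly different ones. Consider the problems obtained by placing (6), with $0<\sigma\le\sigma_0$, on any two agents, the others resting at a solution. Suppose that, uniformly over these problems, the starting points in $[-1,1]^2$ and the admissible schedules, the residual tends to zero and its root mean square over $[t,2t)$ is $O(t^{-\lambda})$. Then*

$$\lambda\le\frac1n+\frac{18}{\log_2B}.$$

*This holds even if the feedback is never delayed.*

For one user and one link, Proposition 3 shows that $1/2$ is the supremum of the exponents that stationary rules can attain for every $B$. For general monotone problems with many agents, no positive exponent works for every $B$. In both statements, an agent's rule may depend on $B$ and on its identity, but not on the problem.

## 3 Proof of Proposition 1

### 3.1 Preliminaries

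The first lemma holds for both choices of weights. Let $\zeta_1(t)=(I+F)^{-1}Y(t)$. This is the point to which step N2 would lead if the anchors were frozen. Put

$$r(t)^2=\sum_a\max_{t-2B<s\le t}\|z_a(s)-\zeta_{1,a}(t)\|^2.$$

**Lemma 4.** *Let $0\le t\le t'$ and $D=\sum_{s=t}^{t'-1}\|Y(s+1)-Y(s)\|$. Then:*

1. $r(t')\le4r(t)+5D$.
2. *If $t'=t+13B$, then $r(t')\le\frac12r(t)+6D$.*
3. *If $t\ge B$, then $\operatorname{res}(z(t))\le\|Y(t)-z(t)\|+2r(t)$.*

*Proof.* Let $\zeta=\zeta_1(t)$, so that $\zeta_a=(I+A_a)^{-1}(Y_a(t)-G_a(\zeta))$. Resolvents are nonexpansive. If $a$ updates at a step $s\in[t,t')$, then (5) gives

$$\|z_a(s+1)-\zeta_a\|\le\|Y_a(s+1)-Y_a(t)\|+\sum_b\Gamma_{ab}\max_{s-B<s'\le s}\|z_b(s')-\zeta_b\|.$$

For $t\le p\le t'$, let $Q(p)^2=\sum_a\max_{p-2B<s\le t'}\|z_a(s)-\zeta_a\|^2$. Each value counted in $Q(t)$ is either counted in $r(t)$ or produced by such an update. Hence $Q(t)\le r(t)+D+Q(t)/\sqrt2$, and $Q(t)\le4(r(t)+D)$.

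If $p\ge t+B$, every value held after time $p$ was produced at a step later than $p-B$. Thus $Q(p+2B)\le D+Q(p)/\sqrt2$ whenever $p+2B\le t'$. Six applications give $Q(t+13B)\le\frac12r(t)+5D$. Parts 1 and 2 follow because $r(t')\le Q(t')+D$.

For part 3, let $s_a\in[t-B,t)$ be the last update step of $a$. The vector with blocks

$$Y_a(t)-z_a(t)+G_a(z(t))-g_a(s_a)$$

belongs to $F(z(t))$. By (2) and (5), both $G(z(t))$ and $(g_a(s_a))_a$ lie within $r(t)$ of $G(\zeta_1(t))$. ∎

Now take alternating weights. Let $[z]_k$ be the primal part of $z$ for odd $k$ and the dual part for even $k$. Define

$$\mathcal L_k(z)=\mathcal L(z)+\sum_{j\ge k}(-1)^{j+1}\frac{w_j}2\|[z]_j-y^j\|^2,\qquad \|z\|_k^2=\sum_{j\ge k}w_j\|[z]_j\|^2.$$

These norms decrease with $k$, and they satisfy $\|z\|_1=\|z\|$ and $\|z\|_{k+2}^2=\mu\|z\|_k^2$.

The function $\mathcal L_k$ is strongly convex–concave. Let $\zeta_k$ be its unique saddle point and $V_k$ its saddle value. For $k=1$ this agrees with the earlier definition. Set

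$$\rho_k^2=2|V_k-V_{k+1}|,\qquad \gamma_k=\sqrt{w_k}\,\|y^k-[\zeta_k]_k\|.$$

These quantities depend only on the anchors at levels $j\ge k$.

**Lemma 5.** *For every bounded family of anchors and every $k\ge1$:*

1. *As a function of $y^k$, the quantity $\rho_k^2/2$ has the $w_k$-Lipschitz gradient $w_k(y^k-[\zeta_k]_k)$.*
2. $\gamma_k^2+\|\zeta_k-\zeta_{k+1}\|_{k+1}^2\le\rho_k^2\le\gamma_k^2/\mu$.
3. *If the anchors change by a bounded family $(\Delta y^j)$, and $d_k^2=\sum_{j\ge k}w_j\|\Delta y^j\|^2$, then $\|\Delta\zeta_k\|_k\le d_k$ and $|\Delta\rho_k|\le d_k$.*
4. *If $\|y^j-[z^*]_j\|\le\bar M$ for all $j$, then $\rho_k^2\le4w_k\bar M^2$.*

*Proof.* We treat odd $k$; for even $k$, exchange the two sides. The function

$$m(x)=\sup_q\mathcal L_{k+1}(x,q)-V_{k+1}$$

is closed and strongly convex with modulus $\mu w_k/(1-\mu)$, and its minimum is zero. We have

$$\rho_k^2/2=V_k-V_{k+1}=\min_x\Big\{m(x)+\frac{w_k}2\|x-y^k\|^2\Big\}.$$

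This is a Moreau envelope, which proves part 1.

Write $\zeta_k=(x,q)$ and $\zeta_{k+1}=(x^\circ,q^\circ)$. Then $\rho_k^2=2m(x)+\gamma_k^2$, and $q$ maximizes $\mathcal L_{k+1}(x,\cdot)$. Strong concavity and strong convexity give

$$m(x)=\big[\mathcal L_{k+1}(x,q)-\mathcal L_{k+1}(x,q^\circ)\big]+\big[\mathcal L_{k+1}(x,q^\circ)-V_{k+1}\big]\ge\tfrac12\|\zeta_k-\zeta_{k+1}\|_{k+1}^2.$$

Since $w_k(y^k-x)\in\partial m(x)$, strong convexity also gives $2m(x)\le(1-\mu)\gamma_k^2/\mu$. This proves part 2.

For part 3, monotonicity of $F$ gives

$$\|\Delta\zeta_k\|_k^2\le\sum_{j\ge k}w_j\langle\Delta y^j,[\Delta\zeta_k]_j\rangle\le d_k\|\Delta\zeta_k\|_k.$$

Mark the changed objects with a prime. The saddle inequalities imply

$$(\mathcal L_k'-\mathcal L_k)(x',q)\le\Delta V_k\le(\mathcal L_k'-\mathcal L_k)(x,q').$$

Expanding the squares, we obtain

$$\Delta V_k=\sum_{j\ge k}(-1)^{j+1}w_j\langle y^j-[\zeta_k]_j,\Delta y^j\rangle+O(d_k^2).$$

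The same formula holds for $V_{k+1}$. Hence $\rho_k^2/2$ is differentiable along the segment joining the two families. By part 2, its derivative has modulus at most

$$\gamma_k\sqrt{w_k}\|\Delta y^k\|+\|\zeta_k-\zeta_{k+1}\|_{k+1}\,d_{k+1}\le\rho_kd_k.$$

Therefore $|\Delta\rho_k|\le d_k$.

Finally, with $z^*=(x^*,q^*)$, the inequalities $\mathcal L_k(x,q^*)\le V_k\le\mathcal L_k(x^*,q)$ give $|V_k-\mathcal L(z^*)|\le w_k\bar M^2$. The same holds at level $k+1$, and part 4 follows. ∎

### 3.2 The Main Proof

Put $\rho_0=r$ and $w_0=1$. We will control the sum of the gaps at all levels,

$$\mathcal E(t)=\sum_{k\ge0}\rho_k(t)^2.$$

On a finite time interval the anchors are uniformly bounded, so $\mathcal E$ is finite by Lemma 5, part 4.

Let $e_k=\|z-\zeta_k\|_k$. Since $\mu\le1/16$, we have $\|\cdot\|_k\le4\cdot2^{j-k}\|\cdot\|_{j+1}$ for $0\le j<k$. Telescoping and using Lemma 5, part 2, gives

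$$e_k\le4\sum_{0\le j<k}2^{j-k}\rho_j. \tag{11}$$

Also $\|Y-z\|\le\sum_{k\ge1}\sqrt{w_k}(\gamma_k+e_k)$. By Lemma 4, part 3, for $t\ge B$,

$$\operatorname{res}(z(t))\le7\sum_{k\ge0}\sqrt{w_k}\,\rho_k(t)\le C\sqrt{\mathcal E(t)}. \tag{12}$$

Let $d_k(t)$ be the quantity in Lemma 5, part 3, for the step from $t$ to $t+1$.

**Lemma 6.** *For $t_1\ge0$ and $t_2\ge t_1+B$, we have $\mathcal E(t_2)\le C\mathcal E(t_1)$. Moreover,*

$$\sum_{t\ge t_1}\sum_{k=0}^{\Lambda}\beta^k\rho_k(t)^2\le\frac{CB^2}\mu\,\mathcal E(t_1),\qquad \sum_{t\ge t_1}\sum_{k=1}^{\Lambda}\beta^{-k}d_k(t)^2\le C\mathcal E(t_1). \tag{13}$$

*Proof.* Let $1\le k\le\Lambda$. Let $p$ and $p'$ be the restrictions of $\sqrt{w_k}(y^k-[\zeta_k]_k)$ and $\sqrt{w_k}[z-\zeta_k]_k$ to the agents that update at step $t$. Put $\hat\gamma_k(t)=\|p\|$. Step N1 says that $\sqrt{w_k}\Delta y^k=\beta^k(p'-p)$, so

$$\sqrt{w_k}\|\Delta y^k\|\le\beta^k(\hat\gamma_k+e_k). \tag{14}$$

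First move level $k$ alone. By Lemma 5, part 1, the change in $\rho_k^2$ is at most

$$2\beta^k\langle p,p'-p\rangle+\beta^{2k}\|p'-p\|^2\le\beta^k(\|p'\|^2-\|p\|^2).$$

Then move the higher levels, which changes $\rho_k$ by at most $d_{k+1}$. Thus

$$\rho_k(t+1)^2-\rho_k(t)^2\le-\beta^k\hat\gamma_k(t)^2+\beta^ke_k(t)^2+2\rho_k(t+1)d_{k+1}(t). \tag{15}$$

Write $|\cdot|$ for the $\ell^2$ norm in time. It is taken over $[t_1,t_2]$ for $\rho_k,\gamma_k,e_k$, and over $[t_1,t_2)$ for $\hat\gamma_k,d_k$. Define the finite quantities

$$X^2=\sum_{k=1}^\Lambda\beta^k|\hat\gamma_k|^2,\qquad W^2=\sum_{k=0}^\Lambda\beta^k|\rho_k|^2,\qquad U^2=\sum_{k=1}^\Lambda\beta^{-k}|d_k|^2.$$

Squaring (11) and (14) and summing geometric series gives

$$\sum_{k=1}^\Lambda\beta^k|e_k|^2\le16\beta W^2,\qquad U^2\le4X^2+64\beta W^2. \tag{16}$$

We next bound $W$. The vector $\sqrt{w_k}(y^k-[\zeta_k]_k)$ changes by at most $2d_k$ in one step. For each $t\in[t_1,t_2]$, every agent updates at some step in $[t-B,t+B)\cap[t_1,t_2)$. Hence $\gamma_k(t)$ is at most the sum of $\hat\gamma_k+2d_k$ over those steps. By Young's convolution inequality and Lemma 5, part 2,

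$$\sqrt\mu\,|\rho_k|\le|\gamma_k|\le2B\big(|\hat\gamma_k|+2|d_k|\big).$$

For level zero, note that $\|Y(t+1)-Y(t)\|\le d_1(t)$. Apply Lemma 4, part 1, to the first $13B$ times and part 2 to all later times. This yields

$$|\rho_0|\le C\big(\sqrt B\rho_0(t_1)+B|d_1|\big),\qquad \rho_0(t_2)\le C\big(\rho_0(t_1)+\sqrt B|d_1|\big). \tag{17}$$

Consequently $W^2\le C(B^2/\mu)(\rho_0(t_1)^2+X^2+U^2)$. Substitute (16) and use $\beta B^2/\mu\le\kappa$ to absorb the resulting multiple of $W^2$. We get

$$W^2\le\frac{CB^2}\mu\big(\rho_0(t_1)^2+X^2\big),\qquad U^2\le C\big(\rho_0(t_1)^2+X^2\big). \tag{18}$$

Now sum (15) over times and levels. The gaps above level $\Lambda$ are constant. By (16) and the Cauchy–Schwarz inequality,

$$\sum_{k\ge1}\rho_k(t_2)^2+X^2\le\sum_{k\ge1}\rho_k(t_1)^2+16\beta W^2+2\sqrt\beta\,WU.$$

By (18), the last two terms total at most $C\sqrt\kappa(\rho_0(t_1)^2+X^2)$. For small $\kappa$, the left side is therefore at most $C\mathcal E(t_1)$. Since $B|d_1|^2\le B\beta U^2$, inequalities (17) and (18) bound $\rho_0(t_2)^2$ in the same way. Letting $t_2\to\infty$ in (18) gives (13). ∎

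*Proof of part 1.* Let $\Lambda=\infty$. Fix $t_1$ and $k$, and put $T=\lceil B\beta^{-k}/\sqrt{\mu\beta}\,\rceil$. By (13), some $t\in[t_1,t_1+T)$ satisfies

$$\sum_{j\le k}\rho_j(t)^2\le\frac{CB^2}{\mu\beta^kT}\mathcal E(t_1)\le C\sqrt\kappa\,\mathcal E(t_1).$$

By Lemma 5, part 3, and (13), at the same time $t$,

$$\sum_{j>k}\rho_j(t)^2\le2\sum_{j>k}\rho_j(t_1)^2+CT\beta^{k+1}\mathcal E(t_1).$$

Here $T\beta^{k+1}\le2\sqrt\kappa$. Apply Lemma 6 from time $t$, and then let $k\to\infty$. We obtain

$$\limsup_{s\to\infty}\mathcal E(s)\le C\sqrt\kappa\,\mathcal E(t_1)\le\tfrac12\mathcal E(t_1).$$

As $t_1$ is arbitrary, $\mathcal E\to0$. By (12), the residual tends to zero.

A maximal monotone operator on $\mathbb R^d$ is locally bounded at any point where its value is nonempty and bounded [20, Cor. 12.38]. If the saddle set is bounded, apply this to $F^{-1}$ at $0$. It follows that $z(t)$ is bounded. Its limit points are saddle points because the graph of $F$ is closed.

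*Proof of part 2.* We may assume $M<\infty$. Each anchor block is a convex combination of values counted in $M$. Hence $\rho_k^2\le4w_kM^2$ for all $k\ge0$, and $\mathcal E\le CM^2$. Below, $K$ denotes constants that depend only on $\mu$ and $\beta$; note that $B^2\le1/\beta$.

Let $t\ge B$ and $0\le k\le\Lambda$. Choose a time in $[t,2t)$ that minimizes $\sum_{j\le k}\rho_j^2$. Bound this minimum by (13), and apply Lemma 6 from the chosen time. For all $t'\ge3t$,

$$\mathcal E(t')\le\frac{CB^2}{\mu\beta^kt}\,\mathcal E(t)+Cw_{k+1}M^2.$$

For $t\ge K$, take the largest $k\le\Lambda$ for which the first coefficient is at most $1/3$. Since $\beta^\lambda=\sqrt\mu$, we have $w_{k+1}\le K\vartheta(t)$. Also $\vartheta(t)\le\sqrt3\,\vartheta(3t)$, because $\lambda\le1/2$. Induction over powers of 3 gives

$$\mathcal E(t)\le KM^2\vartheta(t).$$

With (12), this proves the second bound in (8).

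For the first bound, take the largest $k\le\Lambda$ with $\beta^{-k}\le t$, so that $w_k\le K\vartheta(t)$. Apply Minkowski's inequality to (12) on $[t,2t)$. Use (13) for the levels $j\le k$, and $\rho_j\le2\sqrt{w_j}M$ for the others. The root-mean-square residual is at most

$$K\sum_{j\le k}\sqrt{w_j\beta^{-j}\mathcal E(t)/t}+CM\sum_{j>k}w_j.$$

The numbers $w_j\beta^{-j}$ grow by a factor of at least $\mu/\beta\ge4$ at each level. The expression is therefore at most $K\sqrt{w_k\mathcal E(t)}+CMw_k\le KM\vartheta(t)$. ∎

## 4 Proof of Proposition 2

Without a saddle function, a level has no objective to decrease. We use instead the fact that each level iterates a contraction with a small constant.

### 4.1 Preliminaries

**Lemma 7.** *Let $\Phi$ be $\delta$-Lipschitz with fixed point $\zeta$, where $\delta\le\kappa/\log(2B)$. Let $\tau\ge1$, and suppose that each updating agent sets*

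$$y_a(s+1)=y_a(s)+\big(u_a(s)-y_a(s)\big)/\tau.$$

*For $t\le6B\tau$, put $\eta=\tau^{-1}\sum_{s<t}\|u(s)-\Phi(y(s))\|$. Then*

$$\|y(t)-\zeta\|\le\Big((1-1/\tau)^{\lfloor t/B\rfloor}+\tfrac18\Big)\|y(0)-\zeta\|+5\eta.$$

*Proof.* Translate so that $\zeta=0$. Given a sequence $f$ on $[0,t]$, prefix it with a zero, and let $\operatorname{var}(f)^2$ be the largest sum of squared increments along a subsequence. Then $\operatorname{var}$ is a norm, lying between the supremum norm and the total variation of the prefixed sequence. Put

$$\mathcal N(f)^2=\sum_a\operatorname{var}(f_a)^2,\qquad N=\mathcal N(y).$$

Write $y=y^\circ+\mathcal Fu$, where $y^\circ$ is the solution with zero input and $\mathcal Fu$ is the solution with zero initial value. Then

$$\mathcal N(y^\circ)\le2\|y(0)\|,\qquad \mathcal N(\mathcal Ff)\le\mathcal N(f),\qquad \mathcal N(\mathcal Ff)\le\frac2\tau\sum_{s<t}\|f(s)\|. \tag{19}$$

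The first and third bounds follow from the total variation of a decaying impulse. For the second, $(\mathcal Ff)_a$ is a weighted sum of order-preserving resamplings of the prefixed sequence $f_a$. The weights are $\tau^{-1}(1-1/\tau)^j$, and no such resampling increases $\operatorname{var}$.

Let $\ell=\lceil\tau/B\rceil$ and $\bar y(s)=y(\ell\lfloor s/\ell\rfloor)$. We have $\sum_{s<t}\|y(s+1)-y(s)\|\le\eta+12BN$. Since $\ell-1\le\tau/B$, it follows that

$$\tau^{-1}\sum_{s<t}\|y(s)-\bar y(s)\|\le\eta+12N.$$

By (19),

$$\mathcal N\big(\mathcal F(u-\Phi(\bar y))\big)\le4\eta+24\delta N. \tag{20}$$

For a sequence $f_0=0,f_1,\dots,f_{2^p}$, the variational Rademacher–Menshov inequality (see [14]) states that

$$\operatorname{var}(f)\le\sqrt2\sum_{j=0}^p\Big(\sum_m\|f_{(m+1)2^j}-f_{m2^j}\|^2\Big)^{1/2}.$$

It follows by splitting each interval into dyadic intervals, at most two of each length.

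The sequence $\bar y$ uses at most $6B^2+1$ grid points. Apply the inequality to each block of $\Phi(\bar y)$, repeating the last value as needed, with $p+1\le C\log(2B)$. Sum over agents by Minkowski's inequality. At each dyadic scale all agents now share one partition, so the Lipschitz bound on $\Phi$ applies. This gives

$$\mathcal N(\Phi(\bar y))\le\sqrt2(p+1)\delta N.$$

Together with (19) and (20), we obtain $\mathcal N(\mathcal Fu)\le N/20+4\eta$ for small $\kappa$. Since $N\le2\|y(0)\|+\mathcal N(\mathcal Fu)$, it follows that $\mathcal N(\mathcal Fu)\le\frac18\|y(0)\|+5\eta$. Finally, every agent has updated at least $\lfloor t/B\rfloor$ times, which bounds $y^\circ(t)$. ∎

### 4.2 The Main Proof

Define

$$Y^k=n_k^{-1}\sum_{j\ge k}w_jy^j,\qquad \zeta_k=(I+F/n_k)^{-1}Y^k.$$

Then $Y^k=\delta_ky^k+(1-\delta_k)Y^{k+1}$. The map

$$\Phi_k(y)=(I+F/n_k)^{-1}\big(\delta_ky+(1-\delta_k)Y^{k+1}\big)$$

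is $\delta_k$-Lipschitz, sends $y^k$ to $\zeta_k$, and fixes $\zeta_{k+1}$.

Put $r_0=r$ and $r_k=\|y^k-\zeta_{k+1}\|$ for $k\ge1$. Then $r_k(0)\le2M_0$, and

$$\|z-\zeta_k\|\le r_0+\sum_{1\le j<k}\delta_jr_j,\qquad \|z-y^k\|\le2\sum_{j\le k}r_j. \tag{21}$$

Let $\omega_k(t)=(\beta^k(t+1))^{-1/2}$. Fix a finite horizon, and let $X<\infty$ be the supremum of $r_k(t)/\omega_k(t)$ over all $k\ge0$ and all times up to that horizon. From (21) and step N1,

$$\|z(t)-\zeta_k(t)\|\le2\sqrt\beta X\omega_k(t),\qquad \|y^k(t+1)-y^k(t)\|\le4X\beta^k\omega_k(t). \tag{22}$$

We claim that $X\le C\sqrt BM_0$. Fix $k\ge1$ and $t$. Take $t'=0$ if $t\le6B\beta^{-k}$, and $t'=t-3B\beta^{-k}$ otherwise. In both cases

$$\beta^k\sum_{s=t'}^{t-1}\omega_k(s)\le18B\omega_k(t).$$

By (22), the total movement $D$ of $Y^{k+1}$ during $[t',t]$ is at most $CB\sqrt\beta X\omega_k(t)$.

Apply Lemma 7 on $[t',t]$, with $\tau=\beta^{-k}$, $u=z$, and $\Phi_k$ frozen at time $t'$. Freezing changes $\Phi_k$ and its fixed point by at most $D$. Hence $\eta\le CB^2\sqrt\beta X\omega_k(t)$.

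If $t'=0$, then $\omega_k(t)\ge(7B)^{-1/2}$. Otherwise the coefficient in Lemma 7 is at most $e^{-3}+\frac18\le\frac14$, and $\omega_k(t')\le\sqrt2\,\omega_k(t)$. In either case

$$r_k(t)/\omega_k(t)\le C\sqrt BM_0+\big(\tfrac34+CB^2\sqrt\beta\big)X.$$

Lemma 4 gives the same inequality for $k=0$: start from time $0$ if $t\le26B$, and from time $t-13B$ otherwise. Since $B^2\sqrt\beta\le\sqrt\kappa$, the claim follows for every horizon. From now on, let $X=C\sqrt BM_0$ denote this uniform bound.

Given $t$, let $k\ge0$ be the largest integer with $\beta^{-k}\le t+1$. For $j>k$, summing (22) gives

$$\|y^j(t)-y^j(0)\|\le8X(\beta^jt)^{1/2}\le8X. \tag{23}$$

These anchors, and hence $\zeta_{k+1}$, lie within $CX$ of $z^*$. By (21), so does $z(t)$.

For $j\le k$ we have $\|z-y^j\|\le4X\omega_j$. With $n_0=1$, the numbers $n_j\omega_j$ at least double at each level. For $t\ge B$, Lemma 4, part 3, now gives

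$$\operatorname{res}(z(t))\le2r_0+\sum_jw_j\|z-y^j\|\le CXn_k.$$

This tends to zero, so the bounded sequence $z(t)$ approaches the solution set. For constant $\delta$ we have $n_k\le Ct^{-\lambda}$, which proves part 1.

In part 2, the bounds (21) and (23) give

$$\|z(t)-\zeta_{k+1}\|+\|Y^{k+1}-z(0)\|\le X\omega_0(t)+X\sum_{j=1}^k\delta_j\beta^{(k-j)/2}+8X\sum_{j>k}\delta_j\beta^{(j-k-1)/2}.$$

The right side tends to zero because $\delta_j\to0$. Thus $z(t)-(I+F/n_{k+1})^{-1}z(0)\to0$. For a maximal monotone $F$ that has a zero, $(I+\gamma F)^{-1}z(0)$ converges, as $\gamma\to\infty$, to the zero nearest to $z(0)$ [4, Ch. 23]. ∎

## 5 Proof of Proposition 3

We first check that Algorithm N is a stationary rule. Put $a_j=\sum_{k\in\mathcal K_a}w_k(1-\beta^k)^j$, replacing $\beta^k$ by zero for $k>\Lambda$. In the interior of (6), with anchors started at $z^0$, steps N1 and N2 give

$$\sum_{j<m}a_j(z^{m-j}-z^{m-j-1})=-g^m.$$

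So (10) holds with generating function $h(\xi)=1/((1-\xi)a(\xi))$. Its coefficients are nonnegative because $a_0=1$ and $(a_j)$ is nonincreasing. The sequence $(a_j)$ is also positive and log-convex. By Kaluza's theorem [12], all coefficients of $1/a(\xi)$ after the first are then nonpositive. Hence $(h_j)$ is nonincreasing.

For a stationary rule, write $H(m)=h_0+\dots+h_{m-1}$. The next lemma shows that two coupled agents cannot both increase this gain greatly on the same time scale.

**Lemma 8.** *Suppose that, for some $P$, both agents in (6) satisfy $H_a(BP)\ge2^{18}H_a(P)>0$. Let $\sigma^2H_1(BP)H_2(BP)=64^2$. Then the linear system (10) has an unbounded solution under an admissible schedule without delays.*

*Proof.* Rescale one variable and absorb $\sigma$ into the rules. Each agent's feedback is then plus or minus the other's value, with $H_a(BP)=64$ and $H_a(P)\le2^{-12}$.

Use phases of $BP$ steps. In each phase the *fast* agent updates at every step and the *slow* agent at every $B$-th step. The roles alternate between phases. From (10),

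$$z^{m+j}-z^m=-\sum_{i=1}^jh_{j-i}g^{m+i}+\sum_{i=0}^{m-1}(h_i-h_{i+j})g^{m-i}. \tag{24}$$

The coefficients in the second sum are nonnegative and total at most $H(j)$. Those with $i<P$ total at most $H(P)$.

Start the first slow agent at 1 and the other at 0. Let $m_p$ be the largest modulus reached by either agent up to the end of phase $p$, with $m_0=1$ and $m_{-1}=0$. We show by induction that $m_p\ge16m_{p-1}$, and that the slow agent of phase $p+1$ starts with modulus at least $m_p/2$.

Let $v_0$ be the slow agent's value at the start of phase $p$, and put $b=64|v_0|\ge32m_{p-1}$. By (24), that agent moves by at most $2^{-11}m_p$ during the phase. After $j$ updates, the fast agent's value is $\pm H(j)v_0$, up to an error of at most

$$m_{p-1}+m_p/32+2^{-12}m_{p-1}+64m_{p-2}\le b/6+m_p/32.$$

The four terms come from its starting value, the slow agent's movement, the feedback of the preceding phase, and all older feedback.

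It follows that $m_p\le7b/6+m_p/32$. Hence $m_p\le5b/4$, and the error is at most $b/4$. The fast agent ends the phase with modulus at least $3b/4\ge\max\{m_p/2,\,16m_{p-1}\}$. ∎

We now prove Proposition 3, assuming as we may that $\lambda>0$.

*The gains must grow.* Fix two agents and a time $t$. Abbreviate their gains at $2t$ by $H_a\ge H_b$, and take

$$\sigma=\min\{\sigma_0,\ (4H_aH_b)^{-1/2}\}.$$

Start from $z_a=1/2$ and $z_b=0$. Up to time $2t$, formula (10) gives

$$\sup|z_b|\le\sigma H_b\sup|z_a|\le\tfrac12\sup|z_a|,\qquad \sup|z_a-\tfrac12|\le\tfrac14\sup|z_a|.$$

Thus $1/3\le z_a\le2/3$, no constraint is reached, and the residual stays at least $\sigma/3$. The assumed rate forces $H_a(2t)H_b(2t)=\Omega(t^{2\lambda})$. Multiplying over all pairs,

$$\prod_aH_a(t)=\Omega(t^{n\lambda}). \tag{25}$$

*The gains cannot grow together.* For large $P$, the value of $\sigma$ in Lemma 8 is now at most $\sigma_0$ for every pair. Suppose two agents met the hypothesis of the lemma at such a $P$. Take an arbitrarily late time at which the unbounded solution reaches a new maximum modulus, and scale the solution so that this modulus is $1/2$. Up to that time it is a trajectory of (6), and at that time its residual is at least $\sigma/2$. This contradicts uniform convergence.

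So for all large $P$, at most one agent has $H_a(BP)\ge2^{18}H_a(P)$. Every agent has $H_a(BP)\le BH_a(P)$, because its weights are nonincreasing. Therefore

$$\prod_aH_a(BP)\le2^{18(n-1)}B\prod_aH_a(P).$$

Iterating gives $\prod_aH_a(t)=O\big(t^{1+18(n-1)/\log_2B}\big)$. Comparison with (25) completes the proof. ∎

## 6 Related Works and Concluding Remarks

We have shown that multi-path utility maximization, and solvable monotone problems with Lipschitz coupling in general, can be solved with constant stepsizes under partial asynchrony with a known bound. The proximal anchor and the users' local problem are due to Lin and Shroff [15], who also raised the question of asynchrony. Their journal paper [16] analyzes measurement noise.

The classical asynchronous theory [5] treats descent methods and maps that behave well in a maximum norm. Lemma 4 is an argument of that kind; see also Baudet [3]. Low and Lapsley [17] proved asynchronous convergence of single-path flow control with strongly concave utilities. The later results [6, 13] also use strong convexity. Hendrickson and Hale [11] allow unbounded delays, but regularize the problem and require the primal agents to use a common dual vector.

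Without strong convexity, earlier methods coordinate the agents in other ways. They use random activation [19, 21], a global projection step [9], a shared iteration counter [18], or diminishing stepsizes that equalize the agents' speeds [7]. A synchronizer [2] can simulate any synchronous algorithm, but it requires control messages and waiting. Algorithm N uses none of these devices. Its root-mean-square rate in Proposition 1 comes arbitrarily close in exponent to the $t^{-1/2}$ residual rate of the synchronous extragradient method [10].

Several ingredients of our proofs have precedents. Sums of many proximal terms appear in the recursive regularization of Allen-Zhu [1] and of Chen and Luo [8]. Lyapunov functions built from a few nested gaps were used by Zhang and Luo [22] and, with one anchor on each side, by Zheng et al. [23], in synchronous settings. What is new here is the infinite hierarchy, its stability under arbitrary changes of speed, and the limit that such changes place on the rate.

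Several questions remain open. Proposition 1 gives convergence to the solution set, while convergence to a single point among many solutions is proved only for the slower weights of Proposition 2. For general monotone problems, a factor of $\log B$ separates our two bounds on the exponent. Proposition 3 does not cover nonlinear rules, or rules whose coefficients depend on the update count. Finally, we have not treated measurement noise together with asynchrony.

## References

[1] Z. Allen-Zhu, "How to make the gradients small stochastically," *NeurIPS*, 2018.

[2] B. Awerbuch, "Complexity of network synchronization," *J. ACM* 32, 1985.

[3] G. M. Baudet, "Asynchronous iterative methods for multiprocessors," *J. ACM* 25, 1978.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

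[6] M. Bianchi, W. Ananduta and S. Grammatico, "The distributed dual ascent algorithm is robust to asynchrony," arXiv:2105.01372.

[7] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM J. Control Optim.* 36, 1998.

[8] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.* 25, 2024.

[9] P. L. Combettes and J. Eckstein, "Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions," *Math. Program.* 168, 2018.

[10] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," *COLT*, 2020.

[11] K. Hendrickson and M. Hale, "Totally asynchronous primal-dual convex optimization in blocks," arXiv:2107.10338.

[12] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Math. Z.* 28, 1928.

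[13] P. Latafat and P. Patrinos, "Primal-dual algorithms for multi-agent structured optimization over message-passing architectures with bounded communication delays," arXiv:1809.07199.

[14] A. Lewko and M. Lewko, "Estimates for the square variation of partial sums of Fourier series and their rearrangements," *J. Funct. Anal.* 262, 2012.

[15] X. Lin and N. B. Shroff, "The multi-path utility maximization problem," *Allerton Conference*, 2003.

[16] X. Lin and N. B. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Trans. Automat. Control* 51, 2006.

[17] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Trans. Netw.* 7, 1999.

[18] N. Nguyen-Trung and Q. Tran-Dinh, "An accelerated fixed-point-based framework with stale-memory oracles for asynchronous algorithms," arXiv:2512.13547.

[19] Z. Peng, Y. Xu, M. Yan and W. Yin, "ARock: An algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.* 38, 2016.

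[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[21] T. Wu, K. Yuan, Q. Ling, W. Yin and A. H. Sayed, "Decentralized consensus optimization with asynchrony and delays," arXiv:1612.00150.

[22] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optim.* 30, 2020.

[23] T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet and J. Li, "Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization," *NeurIPS*, 2023.
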